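# The Regret of the Empirical Bayes Portfolio

Claude

*Autonomous unpublished manuscript*

The sequential portfolio of Cover and Gluss trails the best constant portfolio by $O(\sqrt{Mn})$ in log capital after $n$ periods, when the market vectors lie in a known set of $M$ points. We determine how far this guarantee can be improved for that portfolio, keeping the bound on the log returns fixed. If the number of stocks is unrestricted, the worst shortfall has exact order $\min\{n,\,M^{3/2}\ln(1+\sqrt n/M)\}$. Thus the original bound is sharp in order for $M\le n\le M^2$. For $n\gg M^2$ the shortfall is logarithmic, and we find its leading constant. Limiting the number of stocks does not remove the dependence on $M$. We construct markets of fourteen stocks, with returns between $1/2$ and $2$, in which the shortfall is at least a constant times $\min\{n,M\}$.

## 1. INTRODUCTION

We ask how the portfolio of Cover and Gluss [5] performs on the least favorable market sequence.

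There are $m$ stocks, and a market vector $x$ lists the factors by which they grow in one period. A portfolio $b$ is a probability vector on the stocks. It multiplies capital by $b\cdot x$. The market vectors are chosen arbitrarily from a known range $X\subset[e^{-L},e^L]^m$ having at most $M$ elements, called outcomes. Here $M\ge2$ and $L>0$. Put

$$\ell_x(b)=\ln b\cdot x,\qquad F(Z)=\max_b\,Z\cdot\ell(b),\quad Z\in\mathbb R_+^X. \tag{1.1}$$

After $n$ periods, let $N_x$ count the occurrences of $x$, and let $w$ be the logarithm of the investor's capital, starting from capital 1. The regret against the best constant portfolio is

$$R_n=F(N)-w. \tag{1.2}$$

The Bayes envelope, magnified by the factor $n$, is the convex set

$$A_n=\Big\{(Z,\omega): Z\ge0,\ \sum_x Z_x=n,\ \omega\ge F(Z)\Big\}. \tag{1.3}$$

Following Blackwell [2, 3], Cover and Gluss find the point $(\tilde N,w+r)$ of $A_n$ nearest to $(N,w)$ in Euclidean distance. They then invest in a portfolio that is log optimal for $\tilde N/n$. We call this *the rule*. Its first portfolio is arbitrary. Later ties are broken so that Blackwell's separation condition holds, as the proof in [5] requires (see Lemma 1). Our results hold for all such choices. The guarantee of [5] is

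$$R_n\le(L\sqrt M+1)D\sqrt n,\qquad D=\sqrt{4L^2+2}. \tag{1.4}$$

For fixed $L$ and unrestricted $m$, we show that the largest possible regret of the rule has order

$$n\quad(n\le M),\qquad \sqrt{Mn}\quad(M\le n\le M^2),\qquad M^{3/2}\ln(2n/M^2)\quad(n\ge M^2).$$

For even $M$ it is asymptotic to $\frac{M-1}{2}\sqrt{1+ML^2}\,\ln(n/M^2)$ as $n/M^2\to\infty$. We also show that, for every large $n$, some range of at most $n$ points in $[1/2,2]^{14}$ forces regret proportional to $n$. So the rule has logarithmic regret on each finite range, but it does not attain the optimal growth rate uniformly over bounded markets of fourteen stocks.

These are statements about the rule of [5]. Other portfolios achieve regret $\frac{m-1}{2}\ln n+O(1)$ for fixed $m$ on arbitrary sequences, and this is optimal [4, 6, 9]. The closest work on Blackwell's rule is that of Shimkin [12, Proposition 7]. He obtains the approach rate $(\ln n)/n$ for compact convex targets whose boundary is smooth with bounded curvature. That hypothesis fails here: the envelope has edges over the boundary of the simplex, and its curvature can be unbounded nearby. Other fast rates and adaptive properties of approachability are studied in [8, 10]. Our fourteen-stock example borrows an idea from the lower bound of Zimmert, Agarwal and Kale [13] for a different algorithm. The investor is steered to a chosen portfolio by nearly neutral market vectors and is then shown a vector unfavorable to it.

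## 2. PRELIMINARY PROPERTIES

The positive constants $c$ and $C$ depend only on $L$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $e_x$ for the coordinate vectors of $\mathbb R^X$. At a time $n\ge1$, for any investor, put

$$u=N-\tilde N,\qquad z=(u,-r),\qquad \rho=\rho_n=|z|,\qquad \tau=(\tilde N,w+r)/n,\qquad \nu=-z\cdot\tau .$$

Then $\sum u_x=0$. Since $A_n=nA_1$, the nearest point property gives

$$z\cdot(a-\tau)\le0\qquad(a\in A_1). \tag{2.1}$$

Blackwell's condition on the next portfolio $b$ is

$$\lambda_x:=-z\cdot\big((e_x,\ell_x(b))-\tau\big)=r\ell_x(b)-\nu-u_x\ge0\qquad(x\in X). \tag{2.2}$$

**LEMMA 1.** *We have $r\ge0$. If $\rho>0$, then $r>0$ and $w+r=F(\tilde N)$. Some portfolio that is log optimal for $\tilde N$ satisfies (2.2), and for every such portfolio*

$$\tilde N_x=(N_x+\nu-r\ell_x)_+,\qquad \lambda_x=(r\ell_x-\nu-N_x)_+ . \tag{2.3}$$

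*Proof.* Since $A_n$ is an epigraph, $r\ge0$, and $w+r=F(\tilde N)$ if $r>0$. If $r=0$, then (2.1) with $a=(N,F(N))/n$ gives $u=0$, and all the assertions are immediate.

Let $r>0$. By (2.1), $\max_b\,[r\,p\cdot\ell(b)-u\cdot p]\ge\nu$ for each probability vector $p$. The bracket is concave in $b$ and linear in $p$, so the minimax theorem supplies a $b$ satisfying (2.2). For any such $b$,

$$0\le\sum_x\tilde N_x\lambda_x=r\big(\tilde N\cdot\ell(b)-F(\tilde N)\big)\le0 .$$

Hence $b$ is log optimal and $\tilde N_x\lambda_x=0$ for all $x$. Now (2.3) follows from $\tilde N_x-\lambda_x=N_x+\nu-r\ell_x$. ∎

If every $\tilde N_x$ is positive, all log optimal portfolios have the same returns, so (2.2) is automatic. From now on, $\ell$ without an argument refers to the portfolio chosen by the rule.

**LEMMA 2.** *Let $x$ be the next outcome, let primes denote the next state of the rule, and put $\Delta=F(\tilde N+e_x)-F(\tilde N)-\ell_x\ge0$. Then*

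$$\rho'^2\le\rho^2+D^2,\qquad \rho'\le\rho+\Delta, \tag{2.4}$$

$$\rho'^2\ge\rho^2+|u'-u|^2-2\lambda_x. \tag{2.5}$$

*Proof.* Let $y=(e_x,\ell_x)$. The new state differs from $(n+1)\tau\in A_{n+1}$ by $z+(y-\tau)$. Here $z\cdot(y-\tau)\le0$ and $|y-\tau|\le D$. This gives the first inequality, which is Blackwell's. For the second, use the point $(\tilde N+e_x,\,w+r+\ell_x+\Delta)\in A_{n+1}$.

Finally, $z'=z+(y-\tau)+(n+1)(\tau-\tau')$, so (2.1) gives $z\cdot z'\ge\rho^2-\lambda_x$. Substitute this in $|z'|^2=|z'-z|^2+2z\cdot z'-\rho^2$. ∎

Since $\rho_1\le2L$, we always have $\rho_n\le D\sqrt n$. More generally, mark $E$ of the first $n$ periods, including the first. Use the first part of (2.4) in marked periods and the second part in the others. Induction gives

$$\max_{t\le n}\rho_t\le D\sqrt E+\sum_{t\text{ unmarked}}\Delta_t. \tag{2.6}$$

The next lemma is a form of the Barron–Cover inequality [1].

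**LEMMA 3.** *If $\tilde N_x>0$ at time $n$, then*

$$\Delta\le\frac1{2\tilde N_x}-\frac1{2(n+1)}.$$

*Proof.* Let $Z=\tilde N+e_x$. For any portfolio $b'$ put $v_y=b'\cdot y/b\cdot y$. Optimality of $b$ gives $\sum\tilde N_yv_y\le n$. Summing over the support of $\tilde N$ and using Jensen's inequality,

$$\sum Z_y\ln v_y=\sum Z_y\ln\frac{Z_y}{\tilde N_y}+\sum Z_y\ln\frac{\tilde N_yv_y}{Z_y}\le f(\tilde N_x)-f(n),$$

where $f(s)=(s+1)\ln(1+1/s)=\sum_{k\ge0}(s+1)^{-k}/(k+1)$. The series lies between $1+1/(2s+2)$ and $1+1/(2s)$. ∎

To pass from distance to regret, let $\bar\ell(b)$ be the unweighted average of $\ell_x(b)$ over $X$, and define

$$\Lambda(b)^2=1+\sum_x\big(\ell_x(b)-\bar\ell(b)\big)^2,\qquad \Lambda(X)=\max_b\Lambda(b).$$

A convex function on a cube is largest at a vertex. Therefore

$$\Lambda(X)\le\Lambda_M:=\Big(1+\frac{4L^2\lfloor M/2\rfloor\lceil M/2\rceil}{M}\Big)^{1/2}. \tag{2.7}$$

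**LEMMA 4.** *For any investor and any portfolio $b$,*

$$N\cdot\ell(b)-w\le u\cdot\ell(b)+r\le\Lambda(b)\rho . \tag{2.8}$$

*Equality holds throughout if $\rho>0$, $b$ is the rule's next portfolio, and all $\lambda_x$ vanish.*

*Proof.* Use $\tilde N\cdot\ell(b)\le w+r$, then $\sum u_x=0$ and the Cauchy–Schwarz inequality. In the case described, $\tilde N\cdot\ell=w+r$ and $u_x=r(\ell_x-\bar\ell)$. ∎

Call a strictly positive probability vector $q$ on $X$ a *price vector* if $\sum_xq_xx=\beta(1,\dots,1)$ for some $\beta$. Each portfolio then defines a probability vector $\pi_b(x)=q_x\,b\cdot x/\beta$. We shall use Rissanen's packing argument [11] in the following form.

**LEMMA 5.** *Suppose $X$ has a price vector, and $K$ portfolios have vectors $\pi_b$ at mutual distances at least $3/\sqrt n$. For every sequential investor there are a sequence of length $n$ and one of these portfolios $b$ such that*

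$$|N/n-\pi_b|\le\sqrt{2/n},\qquad N\cdot\ell(b)-w\ge\ln(K/2).$$

*Proof.* The weights $Q(x_1,\dots,x_n)=e^w\prod_t(q_{x_t}/\beta)$ sum to 1. The $K$ events $\{|N/n-\pi_b|\le\sqrt{2/n}\}$ are disjoint, so one has $Q$-probability at most $1/K$. By Chebyshev's inequality, its probability under the corresponding product measure $\pi_b^n$ is at least $1/2$. Hence it contains a sequence on which $\pi_b^n/Q=e^{N\cdot\ell(b)-w}\ge K/2$. ∎

## 3. REGRET OF THE COMPOUND SEQUENTIAL BAYES PORTFOLIO

We begin with the upper bounds that the constructions must match.

**THEOREM 1.** *For every range in $[e^{-L},e^L]^m$ with at most $M$ outcomes, and every sequence, the rule satisfies $R_n\le\Lambda(X)\rho_n$ and*

$$\rho_n\le\big(\sqrt H+2D\sqrt M\big)^2,\qquad H=\frac{M-1}2\ln\Big(1+\frac n{M^2}\Big). \tag{3.1}$$

*For $n\ge2$ it also satisfies*

$$R_n\le C\,mM\ln n. \tag{3.2}$$

*Proof.* The first assertion follows from Lemma 4. Put $B=\max_{t\le n}\rho_t$.

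For (3.1) we may assume $B\ge4D^2M$. Mark a period if its outcome has previously occurred fewer than $2B+1$ times. Then $E\le3MB$. If period $t$ is unmarked and its outcome has previously occurred $j$ times, then $\tilde N_x\ge j-B$, and Lemma 3 gives

$$2\Delta_t\le\frac1{j-B}-\frac1t .$$

Put $s=n/(MB)$. By concavity, the first terms sum to at most

$$\sum_x\ln(1+N_x/B)\le M\ln(1+s).$$

The terms $1/t$ sum to at least

$$\max\Big\{0,\ \ln\frac{n+1}{E+1}\Big\}\ge\ln\max\{1,s/4\}\ge\ln\frac{1+s}5 .$$

Thus (2.6) yields $B\le D\sqrt{3MB}+H+\frac12\ln5\le2D\sqrt{MB}+H$, which implies (3.1).

For (3.2) we adapt the determinant argument of [7] so that it tolerates the loss of some observations. Since $R_n\le2Ln$, we may assume $M<n$. We may also assume $B\ge1$. Let $U=\lceil B\sqrt M\rceil\le2Dn$. Distribute the observations, as they arrive, among $2U$ groups. To group $j$ attach the matrix

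$$V_j=\frac{I}{nU}+\sum_{y\text{ in group }j}yy^{\mathsf T}.$$

A new observation $x$ joins a group maximizing $x^{\mathsf T}V_j^{-1}x$. Call the maximum $\sigma$. The logarithm of that group's determinant grows by $\ln(1+\sigma)$. Bounding each determinant by means of its trace gives

$$\sum_t\min\{1,\sigma_t\}\le CUm\ln n. \tag{3.3}$$

At any time $\sum_y(u_y)_+\le U/2$. So at most $U$ past observations belong to outcomes with $\tilde N_y<N_y/2$, and at least $U$ groups contain none of them. Let $\delta=b'-b$, where $b'$ is optimal for $\tilde N+e_x$. Using these $U$ groups, $|\delta|^2\le2$, and the Cauchy–Schwarz inequality, we obtain

$$\sum_y\tilde N_y(\delta\cdot y)^2\ge\frac{U(\delta\cdot x)^2}{2\sigma}-\frac1n .$$

Taylor's formula and the optimality of $b$ now give

$$\Delta\le e^L|\delta\cdot x|-\tfrac12e^{-2L}\sum_y\tilde N_y(\delta\cdot y)^2\le\frac{e^{4L}\sigma}{U}+\frac1n .$$

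Mark the first period and those with $\sigma_t>1$. By (2.6) and (3.3),

$$B\le C\big(B\sqrt M\,m\ln n\big)^{1/2}+Cm\ln n .$$

Hence $B\le Cm\sqrt M\ln n$, and (3.2) follows from (2.7). ∎

Let $G(n,M)$ be the supremum of the rule's regret over all $m$, all ranges in $[e^{-L},e^L]^m$ with at most $M$ outcomes, and all sequences of length $n$.

**THEOREM 2.** *Fix $L>0$. For all $n\ge1$ and $M\ge2$, the ratio of $G(n,M)$ to*

$$\min\big\{n,\ M^{3/2}\ln(1+\sqrt n/M)\big\} \tag{3.4}$$

*lies between two positive constants depending only on $L$. Moreover, uniformly in $M$ as $n/M^2\to\infty$,*

$$G(n,M)=(1+o(1))\,\frac{M-1}2\,\Lambda_M\ln\frac n{M^2}. \tag{3.5}$$

*Remark.* The bounds (3.6) and (3.7) below apply to every sequential investor. They show that, in the worst range, the rule makes the *distance* to the envelope as small as possible: up to a constant factor for all $n$, and asymptotically exactly when $n/M^2\to\infty$. The factor $\Lambda_M$ arises because the market can build up distance where the envelope is flat, and then move to a place where it is steep.

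*Proof.* The upper bounds follow from $R_n\le2Ln$ and $R_n\le\Lambda_M\rho_n$. Use $\rho_n\le D\sqrt n$ for $n\le M^2$ and (3.1) for $n\ge M^2$.

For the lower bounds, label the outcomes $1,\dots,M$ and let $k=\lfloor M/2\rfloor$. For each set $J$ of $k$ outcomes, introduce a stock returning $e^L$ on $J$ and $e^{-L}$ elsewhere. The return vectors of portfolios fill the polytope

$$P=\Big\{v\in[e^{-L},e^L]^M:\ \frac1M\sum_x v_x=\beta\Big\},\qquad \beta=\frac{ke^L+(M-k)e^{-L}}M .$$

The uniform distribution is a price vector.

*Building up distance.* Since $1/3\le k/M\le1/2$, there is an $\epsilon_0\in(0,1/2]$, depending only on $L$, such that $\beta(1+\zeta)\in P$ whenever $\sum\zeta_x=0$ and $|\zeta|\le\epsilon\le\epsilon_0$. The corresponding portfolios have $\Lambda(b)\le1+2\epsilon$. Their vectors $\pi_b$ fill a ball of radius $\epsilon/M$ and dimension $M-1$. This ball contains at least $(\epsilon\sqrt t/(3M))^{M-1}$ points at mutual distances at least $3/\sqrt t$. By Lemmas 4 and 5, some sequence of length $t$ has

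$$(1+2\epsilon)\rho_t\ge(M-1)\ln\frac{\epsilon\sqrt t}{3M}-\ln2. \tag{3.6}$$

To cover smaller $t$, draw $t$ outcomes independently and uniformly. Then $\mathbb E w\le t\ln\beta$. Put $\xi_x=N_x-t/M$ and $\zeta=\epsilon\xi/|\xi|$, with $\zeta=0$ if $\xi=0$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\sum_xN_x\ln(1+\zeta_x)\ge\epsilon|\xi|-\epsilon^2\big(t/M+|\xi|\big)\ge\epsilon|\xi|/2-\epsilon^2t/M .$$

The vector $\xi$ is a sum of independent centered vectors of constant length. Thus $\mathbb E|\xi|^2=t(1-1/M)$ and $\mathbb E|\xi|^4\le3(\mathbb E|\xi|^2)^2$. Hölder's inequality gives $\mathbb E|\xi|\ge\sqrt{t/6}$. By Lemma 4,

$$2\,\mathbb E\rho_t\ge\epsilon\sqrt t/5-\epsilon^2t/M .$$

Taking $\epsilon=\min\{\epsilon_0,M/(10\sqrt t)\}$ gives $\mathbb E\rho_t\ge c\min\{\sqrt t,M\}$. We use this when $\sqrt t/M$ is below a large constant, and (3.6) otherwise. For every $t\ge1$, some sequence therefore has

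$$\rho_t\ge cM\ln(1+\sqrt t/M). \tag{3.7}$$

*The rule never loses this distance.* Suppose $\lambda_x>0$ at some time. Then $\tilde N_x=0$ and $r\ell_x-\nu>0$. The sum of $u_y$ over the support of $\tilde N$ is nonpositive, so some $y$ has $\tilde N_y>0$ and $r\ell_y-\nu=u_y\le0$. Thus $\ell_x>\ell_y$. Exchanging these two returns stays within $P$ and increases $\tilde N\cdot\ell$, a contradiction. Hence all $\lambda_x$ vanish, and $\rho$ is nondecreasing by (2.5).

*Converting distance to regret.* Let $C_1\ge4$ be a large constant depending on $L$. Suppose $n\ge C_1M$, and put $t=\lfloor n/C_1\rfloor$. Start with any sequence of length $t$ having $\rho_t>0$. Let $J$ consist of its $k$ most frequent outcomes, and present these in rotation until time $n$. Then

$$N_x\ge\frac nM\quad(x\in J),\qquad N_x\le\frac{2n}{C_1M}\quad(x\notin J).$$

Let $h$ be the centered vector of log returns of stock $J$, so that $1+|h|^2=\Lambda_M^2\ge8L^2M/9$. Put $s=\rho_n/\Lambda_M$ and $Z=N-sh$. We have

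$$|sh_x|\le\frac{2LD\sqrt n}{\Lambda_M}\le\frac{3D}{\sqrt{C_1}}\,\frac nM ,$$

and $h_x<0$ off $J$. For large $C_1$ it follows that $Z>0$ and

$$\min_{x\in J}Z_xe^{-L}\ge\max_{x\notin J}Z_xe^{L}.$$

This is the first order condition for stock $J$ to be log optimal for $Z$. Consequently $F(Z)\le w+R_n-s|h|^2$.

If $R_n<s\Lambda_M^2$, then $F(Z)<w+s$. The point $(Z,\max\{w,F(Z)\})\in A_n$ would then be at distance less than $s\Lambda_M=\rho_n$ from $(N,w)$, which is impossible. Therefore

$$R_n\ge\Lambda_M\rho_n\ge\Lambda_M\rho_t. \tag{3.8}$$

Combining (3.8) with (3.6), and letting $\epsilon$ be arbitrarily small, proves (3.5). Combining it with (3.7) proves the lower bound (3.4) for $n\ge C_1M$. If $2C_1\le n<C_1M$, the same construction with $\lfloor n/C_1\rfloor$ outcomes gives regret at least $cn$. If $n<2C_1$, use (3.7) with two outcomes and the fact that $R_n\ge\rho_n$ whenever $\rho_n>0$. ∎

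The same method gives the exact constant for an individual complete market with a riskless portfolio.

**THEOREM 3.** *Let $X$ consist of $M$ linearly independent vectors in $[e^{-L},e^L]^M$. Suppose that $X$ has a price vector and that some portfolio has the same return on every outcome. Then the rule's largest regret over sequences of length $n$ is*

$$(1+o(1))\,\frac{M-1}2\,\Lambda(X)\ln n .$$

*Proof.* The upper bound is Theorem 1. Let $b^\dagger$ maximize $\Lambda$, and put $t=\lfloor\frac n2\min_x\pi_{b^\dagger}(x)\rfloor$. The riskless portfolio has a neighborhood in which $\Lambda\le1+\epsilon$, and the map $b\mapsto\pi_b$ is affine and injective. Lemmas 4 and 5 therefore give a sequence of length $t$ with

$$(1+\epsilon)\rho_t\ge\tfrac{M-1}2\ln n-O(1),$$

in which every count is at least a fixed positive multiple of $n$.

Extend this sequence so that $N=n\pi_{b^\dagger}+O(1)$ at time $n$. For large $n$, all counts exceed $D\sqrt n$ during the extension. Hence all $\lambda_x$ vanish and $\rho$ does not decrease.

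Now $\tilde N/n\to\pi_{b^\dagger}$. The portfolio $b^\dagger$ is log optimal for this limit, because $\sum_x\pi_{b^\dagger}(x)\,x/(b^\dagger\cdot x)=(1,\dots,1)$. Optimal returns for a strictly positive distribution are unique, so the rule's next portfolio has $\Lambda\to\Lambda(X)$. The equality case of Lemma 4 gives $R_n\ge(\Lambda(X)-o(1))\rho_t$. Let $\epsilon\to0$. ∎

## 4. EXAMPLES

The market studied numerically in [5] is $X=\{(1,2),(1,1/2)\}$. It has price vector $(1/3,2/3)$, and $\Lambda(X)=\sqrt{1+2\ln^22}$. By Theorem 3, the rule's worst regret is asymptotic to $0.700\ldots\times\ln n$. This is far below the bound (1.4), though above the $\frac12\ln n$ attained in [6].

Our second example shows that the dependence on $M$ persists when the number of stocks is fixed.

**THEOREM 4.** *There are absolute constants $c>0$ and $n_0$ with the following property. Whenever $\min\{n,M\}\ge n_0$, there are a range $X\subset[1/2,2]^{14}$ with at most $M$ outcomes and a sequence of length $n$ on which the rule has*

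$$R_n\ge c\min\{n,M\}. \tag{4.1}$$

*Remark.* Thus, for $m=14$, $L=\ln2$ and $M\le n$, the bound (3.2) is sharp up to its logarithm. Taking $M=n$ shows that the factor $\sqrt M$ in (1.4) is needed even for fourteen stocks. The comparison portfolio in the proof can be listed as a fifteenth stock without changing the available returns. A single stock then beats the rule by an exponential factor.

The construction exploits (2.3). When $r$ is large, an outcome seen once is erased from $\tilde N$ as soon as the portfolio earns a log return of about $1/r$ on it. Its mass moves to other outcomes, most of which never occur. The rule can therefore miss many profitable outcomes and forget each in turn. The difficulty is to keep $r$ large, since $\rho^2=r^2+|u|^2$ and each erasure adds 1 to $|u|^2$. We alternate between two blocks of stocks, so that the distance gained in one block sustains $r$ in the other.

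*Proof.* Take $L=\ln2$. Let $d$ be the largest integer with $300\cdot64^d\le\min\{n,M\}$, and put $K=64+64^2+\dots+64^d$.

*The range.* Choose unit vectors $\theta_1,\dots,\theta_K\in\mathbb R^6$ with

$$|\theta_i-\theta_k|\ge\kappa k^{-1/5}\qquad(i<k). \tag{4.2}$$

For a small absolute constant $\kappa\le1$ this can be done greedily, because $k-1$ caps of that radius do not cover the five-dimensional sphere. Assign the first 64 indices to stage 1, the next $64^2$ to stage 2, and so on.

Divide the stocks into two blocks of seven. The first block is *active* in odd stages and the second in even stages. An index belongs to the block active in its stage. Let $v_1,\dots,v_7\in\mathbb R^6$ be the vertices of a regular simplex circumscribed about the unit ball, so that $|v_i|=6$. We identify a portfolio confined to one block with the point $\sum b_iv_i$. Put

$$\phi_k(v)=(1-\theta_k\cdot v)/10,$$

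which lies in $[-1/2,7/10]$ on the simplex. For a small $\epsilon>0$, the outcomes are as follows.

- Two *switches*. Each returns 2 on one block and $1/2$ on the other.
- For each $k\le K$, a *test* $a_k$ and two *nudges* $a_k^\pm$. On the $i$th stock of the block of $k$, they return $1+\phi_k(v_i)$ and $1\pm\epsilon\phi_k(v_i)$ respectively. On the other block they return 1.
- $260K$ *flat* outcomes. These are distinct multiples of $(1,\dots,1)$ by numbers in $[1,1+\epsilon]$. They will never occur.

There are $2+263K\le\min\{n,M\}$ outcomes. Below, the constants in $O(\epsilon)$ and $O(\epsilon^2)$ depend only on $n$, and $\epsilon$ is chosen last. Note that $r$, $|u|$ and $|\nu|$ are at most $2D\sqrt n$.

*The sequence.* Put $t_j=\lfloor32^{j-d}n\rfloor$ for $0\le j\le d$. Then $t_j\ge300\cdot64^j$, $t_{j-1}\le t_j/32$, and $t_0\ge\lfloor n^{1/6}\rfloor$.

The first $t_0$ periods use only the switches. On this subrange, $(1/2,1/2)$ is a price vector and the coordinates of $\pi_b$ range over $[1/5,4/5]$. Lemma 5 gives a sequence with regret at least $\frac12\ln t_0-C$ in which each switch occurs at least $t_0/10$ times. Only two coordinates of $u$ can be positive, so $u\cdot\ell(b)\le2\sqrt2L|u|$ for every $b$. By (2.8),

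$$\rho_{t_0}\ge\rho_*:=\tfrac16\ln t_0-C. \tag{4.3}$$

Thus $\rho_*$ is as large as we please if $n_0$ is large.

Stage $j$ occupies periods $t_{j-1}+1,\dots,t_j$. It presents the switch favoring the active block until time $t_j-3\cdot64^j$. It then presents the triple $a_k^-,a_k,a_k^+$ for each of its indices $k$, in increasing order. Call $t$ a *working time* if $t_j-3\cdot64^j\le t\le t_j$ for some $j\ge1$.

At every time $t\ge t_0$, each switch has occurred more than $t/20000>D\sqrt t$ times. So $\lambda$ vanishes on the switches, and presenting them never decreases $\rho$.

At a working time, the active switch $s$ has $N_s\ge0.95t$ and hence $\tilde N_s>0.9t$. Moving weight from an inactive stock to an active stock increases $\tilde N\cdot\ell$ at a rate of at least $\frac34\tilde N_s-3(t-\tilde N_s)>0$. The rule's portfolio is therefore confined to the active block.

*The projection at a working time.* Let $I$ be the set of all tests of the active block, whether or not they have occurred. Let $Q$ contain all outcomes other than these tests and the switches. Let $g$ and $g'$ count the tests already presented in the active and inactive blocks, and put $T=\sum_I\tilde N_y$.

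Every portfolio in the active block has log returns $\pm\ln2$ on the switches and $O(\epsilon)$ on $Q$. By (2.3), the switches have $u=\pm r\ln2-\nu$, and

$$u_y=\min\{N_y,-\nu\}+O(\epsilon)\qquad(y\in Q). \tag{4.4}$$

The identity $\sum u_y=0$ becomes

$$g-T-2\nu+\sum_Qu_y=0. \tag{4.5}$$

If $\nu>0$, this says $(|Q|+2)\nu=g-T+O(\epsilon)$. In that case

$$\nu\le1/260+O(\epsilon),\qquad T\le g+O(\epsilon). \tag{4.6}$$

The center $v=0$ of the active block earns $\gamma=\ln1.1$ on every test in $I$. Comparing the rule's portfolio with it gives

$$\sum_I\tilde N_y(\ell_y-\gamma)\ge-O(\epsilon). \tag{4.7}$$

Since $u_y=r\ell_y-\nu$ on the support of $\tilde N$, we get $\sum_I\tilde N_yu_y\ge-\nu T-O(\epsilon)$. Each test occurs at most once, so $g=\sum_I(u_y+\tilde N_y)^2$. Hence

$$\sum_Iu_y^2\le g+2\nu T+O(\epsilon).$$

For either sign of $\nu$, (4.4) and (4.5) give

$$\sum_Qu_y^2\le-\nu\sum_Qu_y+O(\epsilon)=\nu(g-T)-2\nu^2+O(\epsilon).$$

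The switches contribute at most $r^2+2\nu^2$ to $|u|^2$. Adding these bounds, and using (4.6) if $\nu>0$, we obtain

$$\rho^2\le2r^2+g+\nu(g+T)+O(\epsilon)\le2r^2+g+\frac g{130}+O(\epsilon). \tag{4.8}$$

The tests of the inactive block do not appear on the right.

Now consider a working time at the start, in the middle, or at the end of the $k$th triple. Suppose that

$$\rho^2\ge\rho_*^2+k-2. \tag{4.9}$$

We have $k-1\le g+g'\le k$, and the stage sizes give $g\le65g'+64$. For small $\epsilon$, (4.8) yields

$$2r^2\ge\rho_*^2-3+g'-g/130\ge\rho_*^2-4+k/132 .$$

Since $k^{4/5}=o(k)$, a sufficiently large $n_0$ ensures, for every $k$, that

$$r\ge50\kappa^{-2}k^{2/5}\ge50. \tag{4.10}$$

Any $y\in I$ with $\tilde N_y>0$ then has $\ell_y<(1+\nu)/r<\gamma/2$. So (4.7) forces $T=O(\epsilon)$. If $\nu<0$, then (4.4) and (4.5) give $-2\nu\le O(\epsilon)$. We conclude that (4.9) implies

$$T=O(\epsilon),\qquad \nu\ge-O(\epsilon),\qquad \tilde N_y=N_y+\nu+O(\epsilon)\ \text{ and }\ \lambda_y=O(\epsilon)\quad(y\in Q). \tag{4.11}$$

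*Each triple adds 1 to the squared distance.* We prove by induction that the $k$th triple starts with $\rho^2\ge\rho_*^2+k-1-O(\epsilon)$ and ends with $\rho^2\ge\rho_*^2+k-O(\epsilon)$. The first triple starts in this way by (4.3), and the switches between stages cause no loss. We take $\epsilon$ so small that the errors accumulated over all $n$ periods total less than 1.

At the start of the triple (4.9) holds. By (4.11) and (2.5), the nudge $a_k^-$ lowers $\rho^2$ by at most $O(\epsilon)$. So (4.10) and (4.11) also hold after it.

At that time let $v$ be the rule's portfolio. Put

$$\mu=\nu_+/r,\qquad \eta=10(e^\mu-1)\le1/100,\qquad v^\circ=(1-\eta)\theta_k .$$

The point $v^\circ$ lies in the unit ball, so it is a portfolio in the active block. It satisfies

$$1+\phi_i(v^\circ)=e^\mu+(1-\eta)|\theta_i-\theta_k|^2/20 .$$

This is at least $e^\mu$ for every $i$. For $i<k$ it is at least $e^\mu+2/r\ge e^{\mu+1/r}$, by (4.2) and (4.10). Thus

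$$\ell_y(v^\circ)\ge(N_y+\nu)/r\qquad(y\in I).$$

On the other hand, (2.3) gives $\ell_y(v)<(N_y+\nu)/r$ whenever $\tilde N_y>0$. So the tests in $I$ contribute at least as much to $\tilde N\cdot\ell$ at $v^\circ$ as at $v$. The switches, the flat outcomes, and the tests and nudges of the inactive block contribute equally at both points.

Since $v$ is optimal, the active nudges must contribute at least as much at $v$ as at $v^\circ$. By (4.11), the pair $a_i^\pm$ contributes

$$\epsilon\big(N_{a_i^+}-N_{a_i^-}\big)\phi_i+O(\epsilon^2).$$

The two counts agree unless $i=k$, when their difference is $-1$. Therefore $\phi_k(v)\le\phi_k(v^\circ)+O(\epsilon)$. This means $\ell_{a_k}(v)\le\mu+O(\epsilon)$. Since $\nu\ge-O(\epsilon)$, (2.3) gives $\lambda_{a_k}=O(\epsilon)$.

Now present the test $a_k$. By (2.5), $\rho^2$ again falls by at most $O(\epsilon)$, so (4.9) and (4.11) hold afterward. In particular $T=O(\epsilon)$, and so $u_{a_k}=1-O(\epsilon)$ after the test. Before it, $u_{a_k}\le N_{a_k}=0$. Applying (2.5) to the same step with this information shows that $\rho^2$ has in fact risen by at least $1-O(\epsilon)$. The last nudge $a_k^+$ costs at most $O(\epsilon)$, by (4.11). This completes the induction.

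*The regret.* Time $n$ is a working time at which (4.10) and (4.11) hold. Also $w=\tilde N\cdot\ell-r$, by Lemma 1. Comparing with the center of the active block gives

$$R_n\ge\gamma g+2r\ln^22+r-O(\epsilon)\ge\gamma\,64^d\ge\frac{\gamma}{19200}\min\{n,M\}.\qquad∎$$

## 5. CONCLUDING REMARKS

On a fixed finite range, the error $c/\sqrt n$ in the growth rate of the Cover–Gluss portfolio can be replaced by $O((\ln n)/n)$ with no change to the algorithm. In the worst range the improvement begins only when $n$ passes $M^2$, and Theorem 2 shows that it goes no further. The dependence on $M$ reflects two features of the Euclidean projection. A small distance can conceal a large regret where the envelope is steep, and the projection can replace observed outcomes by outcomes that never occur.

We have not determined the least number of stocks for which Theorem 4 holds, nor closed the logarithmic gap between (3.2) and (4.1).
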